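# On the Convergence of Over-Parameterized Variational Autoencoders under the ELBO: A Kurtosis Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational auto-encoders (VAEs) with a very wide latent layer are known to converge at a linear rate on a surrogate objective, in which the latent noise is averaged before the loss is taken. We ask what the same network does when it is trained on the evidence lower bound (ELBO) itself. For odd activations and latent dimension $m$, gradient flow first reaches a plateau on which the network performs soft-thresholded PCA and every latent coordinate is almost uninformative. An explicit quartic form in the whitened data decides what happens next. If the form takes a negative value, the plateau ends at a time of order $m^2/\log m$, whose leading constant we identify. If it is positive definite, the plateau never ends. For tanh, the second case occurs whenever the retained principal subspace has large kurtosis in every direction. For a small KL weight $\beta$, the loss then stays of order $\sqrt\beta$, although $O(\beta\log(1/\beta))$ is attainable.

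**Keywords:** Variational Auto-encoder, Evidence Lower Bound, Over-parameterization, Gradient Flow

## 1 Introduction

Variational auto-encoders [1] learn a latent representation of data, together with a generator, by maximizing the ELBO. The latent dimension is often taken large in the hope of capturing more of the data. This raises the question of whether a very wide latent layer makes training slow, or makes it fail.

Wang and Huang [2] studied this question with the neural tangent kernel (NTK). For a network whose $m$ hidden units are the latent coordinates, they obtained linear convergence of the reconstruction error and, with a KL penalty, kernel ridge regression. Their objective differs from the ELBO in two ways. The latent noise is averaged before the loss is taken, and the KL divergence is measured from the initial posterior instead of the prior. Under the ELBO the initial KL term is of order $m$, so the encoder must move and the kernel argument no longer applies.

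In this work we keep their network, scaling and initialization, and train on the ELBO. Both slow convergence and failure occur, and the fourth moments of the data decide between them. Our contributions are as follows.

- We prove that gradient flow reaches a soft-thresholded PCA solution, in which each latent carries $O(\log m/m)$ nats, and stays there for a time at least of order $m^2/\log m$.
- We give a sign criterion that separates permanent trapping from escape, and we find the escape time to leading order. The escape result is new even for linear VAEs.
- We show that the trapped loss can exceed the optimum by an arbitrarily large factor. The trapped model reconstructs well, but its decoded samples shrink to zero as $\beta\to0$.

## 2 Related Work

**Dynamics of over-parameterized networks.** The NTK approach [3, 4] proves convergence by showing that the weights barely move, and [2] extends it to a stochastic latent layer. Ziyin et al. [5] showed that optimized wide stochastic networks have vanishing predictive variance when the prior term does not grow with the width. Coker et al. [6] proved that optimal mean-field posteriors of wide Bayesian networks with odd activations ignore the data. Our setting has a similar competition between width and a KL term, but our results concern the trajectory, and the data are not ignored.

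Several ideas that we use come from other models. Quadratic penalties on two factors shrink singular values [7]. A quartic term that breaks rotation symmetry equalizes the units under dropout [8], and Lecomte et al. [9] argued that hidden-layer noise can have the opposite effect, depending on the kurtosis of the noise. Slow drift along a manifold of minimizers is analyzed in [10]. The selection of a winning neuron by a homogeneous gradient flow appears in small-initialization analyses [11, 12].

**Theoretical study of VAEs.** For nonlinear VAEs, Surendran et al. [13] proved rates of convergence to stationarity, which do not identify the point that is reached. For linear VAEs, Lucas et al. [14] showed that the ELBO adds no spurious local maxima, and Koehler et al. [15] studied the implicit bias of training. Ichikawa and Hukushima [16] derived linear dynamics for large input dimension and a fixed number of latents, and found that a superfluous latent can slow learning. Kalinin [17] describes slowing near the collapse transition. Dai et al. [18] constructed nonlinear decoders with collapsed local minima. The trap found here has nonzero total KL divergence, and it is reached with high probability from the standard initialization.

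## 3 Problem Setup and Preliminary

### 3.1 Notation

The data $x_1,\dots,x_n\in\mathbb R^d$ are fixed and $m\to\infty$. We write $\langle\cdot\rangle$ for the average over the samples, and $\mathcal H$ for $\mathbb R^n$ with the norm $\|h\|^2=\langle h_i^2\rangle$.

A family $R=(R_i)$ of vectors in $\mathbb R^d$ acts on $\mathcal H$ by $Rh=\langle R_ih_i\rangle$. Thus $R^\top b=(b\cdot R_i)_i$, and we put $\|R\|^2=\langle|R_i|^2\rangle$. The family $(h_ib)_i$ is written $bh^\top$. Let $X=(x_i)$, and let $\Sigma=XX^\top$ have eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$.

The letter $\zeta$ denotes a standard normal variable. Positive constants $c,C$ may change from line to line and never depend on $m$ or on time. Derivatives of norms are one-sided.

### 3.2 Variational Auto-encoder

Take the prior $\mathcal N(0,I_m)$, posteriors $\pi_i$, and a Gaussian decoder with mean $f(z)$ and variance $\beta>0$. Up to a positive factor and an additive constant, the negative ELBO is

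$$L=\Big\langle \tfrac12\,\mathbb E_{z\sim\pi_i}|x_i-f(z)|^2+\beta\,\mathrm{KL}\big(\pi_i\,\|\,\mathcal N(0,I_m)\big)\Big\rangle. \tag{1}$$

### 3.3 Stochastic Neural Network and Objective Function

As in [2], sample $i$ has a fixed encoded representation $e_i$, and

$$f(z)=\frac1{\sqrt m}\sum_{r=1}^m a_r\phi(z_r),\qquad z_r\sim\mathcal N\big(w_r\cdot e_i,\;v_i(s_r)\big)\ \text{ independently under }\pi_i. \tag{2}$$

The reparameterization in [2] corresponds to $|e_i|=1$ and $v_i(s)=\sum_j(1+s_j)^2e_{ij}^2$. We also allow other variance maps, such as $v_i(s)=e^s$.

We initialize $a_r$ and $w_r$ as independent standard normal vectors and set $s_r=0$. This is the initialization of [2], with the initial posterior variance equal to that of the prior. All of $(a,w,s)$ follow the gradient flow of $L$.

Put $b_r=a_r/\sqrt m$, $\theta_r=(w_r,s_r)$ and $G=\sum_r b_rb_r^\top$. For a single latent with parameter $\theta$, define

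- $h(\theta)=(\mathbb E_{\pi_i}\phi(z))_i\in\mathcal H$, its mean activation;
- $V(\theta)=\langle\mathrm{Var}_{\pi_i}\phi(z)\rangle$, its average variance;
- $D(\theta)=\frac12\langle(w\cdot e_i)^2+v_i-1-\log v_i\rangle$, its average KL divergence.

Then

$$L=\tfrac12\|R\|^2+\sum_r\Big(\tfrac12|b_r|^2V(\theta_r)+\beta D(\theta_r)\Big),\qquad R=X-\sum_rb_rh(\theta_r)^\top. \tag{3}$$

With $F(\theta;b,R)=-b\cdot Rh(\theta)+\frac12|b|^2V(\theta)+\beta D(\theta)$, the flow is

$$\dot\theta_r=-\nabla_\theta F(\theta_r;b_r,R),\qquad m\,\dot b_r=-\nabla_bF(\theta_r;b_r,R). \tag{4}$$

Since $L\ge0$ decreases, the path has finite length in finite time and the variances stay positive. So the flow exists for all time.

## 4 Theoretical Results

### 4.1 Definition and Assumptions

**Assumption 4.1.** The activation $\phi$ is odd and Lipschitz, and $\phi_1=\mathbb E[\zeta\phi(\zeta)]\neq0$.

**Assumption 4.2.** The matrix $H=\langle e_ie_i^\top\rangle$ is invertible, and $x_i$ is a linear function of $e_i$. The map $v=(v_i)$ is smooth, $v_i(0)=1$, and its differential $\partial v(0)$ is injective.

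For the variance map of [2], injectivity means that the vectors $e_i\odot e_i$ span the space. Let $P$ and $\Pi$ be the orthogonal projections of $\mathcal H$ onto $\{(w\cdot e_i)_i\}$ and onto the range of $\partial v(0)$. Then $XP=X$.

The activation enters through the numbers

$$V_0=\mathbb E\phi(\zeta)^2,\quad \rho=\frac{\phi_1^2}{V_0},\quad p=\frac{\mathbb E[(\zeta^3-3\zeta)\phi(\zeta)]}{\phi_1},\quad q=\frac{\mathbb E[(\zeta^2-1)\phi(\zeta)^2]}{2V_0}.$$

Set $\lambda=\sqrt{\beta/\rho}$ and $\gamma=\phi_1^2/\beta=V_0/\lambda^2$.

**Assumption 4.3.** We have $\sigma_1>\lambda$, and no $\sigma_j$ equals $\lambda$.

**Definition 1 (Plateau).** Let $U$ be the span of the eigenvectors of $\Sigma$ with $\sigma_j>\lambda$, and put

$$G_*=\frac{\lambda}{V_0}(\Sigma^{1/2}-\lambda I)_+,\qquad R_*=(I+\gamma G_*)^{-1}X,\qquad L_*=\sum_{\sigma_j>\lambda}\Big(\lambda\sigma_j-\frac{\lambda^2}2\Big)+\sum_{\sigma_j<\lambda}\frac{\sigma_j^2}2.$$

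The flow is *on the plateau* when $|L-L_*|+\|G-G_*\|+\|R-R_*\|\le C/m$.

The mean reconstruction $X-R_*$ multiplies the $j$th principal component by $(1-\lambda/\sigma_j)_+$. This is soft-thresholded PCA.

**Definition 2 (Quartic form).** For $b\in U$, let $y_b=X^\top\Sigma^{-1/2}b\in\mathcal H$ be the whitened projection of the data, so that $\|y_b\|=|b|$. Define

$$Q(b)=\frac{V_0^2}{\beta}\left[-\frac p6\langle y_b^4\rangle+\frac{q-\rho}2|b|^4-\frac14\big\|\Pi\big(q|b|^2-p\,y_b^2\big)\big\|^2\right]. \tag{5}$$

Let $T(u)\in(0,\infty]$ be the blow-up time of $u'=-\nabla Q(u)$ in $U$, started at $u$. Put $\mathcal E=\{G_*^{1/2}a:|a|\le1\}$ and

$$T_*=\inf_{u\in\mathcal E}T(u),\qquad t_*=T_*\,\frac{m^2}{2\log m}.$$

Along this flow $(|u|^2)'=-8Q(u)$, and $Q(u)/|u|^4$ is nonincreasing. Hence $T_*>0$, and $T_*$ is finite exactly when $Q$ takes a negative value. Also $T(\alpha u)=T(u)/\alpha^2$.

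### 4.2 Optimization analysis

We work under Assumptions 4.1–4.3. Fix $\delta>0$. Each statement below holds with probability at least $1-\delta$ for all large $m$. Its constants may depend on $\delta$, the data, $\phi$, $v$ and $\beta$, and on $\varepsilon$ where this appears.

**Theorem 1 (Plateau).** For $m\log^2m\le t\le c\,m^2/\log m$, the flow is on the plateau and $\max_rD(\theta_r)\le C\log m/m$.

**Theorem 2 (Trap).** Suppose $Q>0$ on $U\setminus\{0\}$. Then for all $t\ge m\log^2m$ the flow is on the plateau, and

$$\frac cm\le L-L_*\le\frac Cm,\qquad \max_rD(\theta_r)\le \frac C{\sqrt m}.$$

Moreover, $L$ has a local minimum with value $L_*+O(1/m)$.

**Theorem 3 (Escape).** Suppose $Q$ takes a negative value, and fix $\varepsilon\in(0,\frac12)$.

1. The conclusions of Theorem 1 hold for $m\log^2m\le t\le(1-\varepsilon)t_*$.
2. At some time in $[(1-\varepsilon)t_*,(1+\varepsilon)t_*]$, a set of at most $m^\varepsilon$ latents has total KL divergence at least $c$, and $L\le L_*-m^{-\varepsilon}$.
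3. If $Q(u)=-\kappa_0|u|^4$, then at that time a single latent has KL divergence at least $c$, and $L\le L_*-c$. In this case $T_*=1/(8\kappa_0\|G_*\|_{\rm op})$.

The last case covers $\dim U=1$, and also linear VAEs in any dimension (Section 6). Widening the latent layer therefore either delays progress almost quadratically or stops it.

### 4.3 Regularization effect of KL divergence

For the surrogate of [2], the KL term acts as a ridge penalty. On the plateau of the ELBO, it combines with the sampling variance to act as a nuclear norm penalty, since $L_*=\min_Z\{\frac12\|X-Z\|^2+\lambda\|Z\|_{\rm nuc}\}$. The next theorem describes the resulting model.

**Theorem 4.**

1. At the plateau times of Theorems 1–3, as $m\to\infty$, the total KL divergence tends to $\frac\lambda{2\beta}\sum_j(\sigma_j-\lambda)_+$. The law of $f(z)$ under the prior tends to $\mathcal N\big(0,\lambda(\Sigma^{1/2}-\lambda I)_+\big)$.
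2. Suppose also that $\phi'$ is Lipschitz, that $\phi'(0)\ne0$, and that $v$ can take every constant value in $(0,1]$. Then for $m\ge d$ and small $\beta$,
$$\inf L\le C\beta\log(1/\beta),\qquad L_*\ge\tfrac12\sigma_1\sqrt{\beta/\rho},$$
with $C$ independent of $\beta$.

Once $\lambda$ is below every nonzero $\sigma_j$, the sign of $Q$ does not depend on $\beta$. A trap then exists for all small $\beta$ or for none of them, in the sense of Theorem 2. When it exists, $L_*/\inf L\to\infty$ as $\beta\to0$.

## 5 Proofs

The encoder relaxes on the time scale $1$, the matrix $G$ on the scale $m$, and the individual latents on the scale $m^2/\log m$. We treat these in order.

Choose $\theta_0>0$ so that $v_i\in[\frac12,2]$ and $D$ is strongly convex on $\{|s|\le\theta_0\}$, and so that $V\ge V_0/2$ on $\{|\theta|\le\theta_0\}$. Gaussian smoothing makes $h$ and $V$ smooth. On $\{|s|\le\theta_0\}$, Assumption 4.1 gives $\|h\|\le C|w|$, and it bounds $\partial h$, $\partial^2h$, $V$ and $\nabla V$ uniformly in $w$.

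We first compute the cost of one small latent.

**Lemma 1.** Let $R$ range over a ball containing $R_*$. There is $b_0>0$ such that, for $|b|\le b_0$, the function $F(\cdot\,;b,R)$ is uniformly strongly convex on $\{|\theta|\le\theta_0\}$. Its minimizer $\vartheta(b,R)$ is interior and smooth, with $\vartheta(0,R)=0$. The posterior mean $\mu=(w\cdot e_i)_i$ at $\vartheta$ and the minimum value $g(b,R)$ satisfy

$$\mu=\frac{\phi_1}\beta PR^\top b+O(|b|^3),\qquad h(\vartheta)=\gamma PR^\top b+O(|b|^3),$$

$$g(b,R)=\tfrac12\,b\cdot A(R)b+Q_R(b)+O(|b|^6),\qquad A(R)=V_0I-\gamma RPR^\top.$$

Here $Q_R$ is a quartic form that depends smoothly on $R$, and the last expansion may be differentiated in $b$. The restriction of $Q_{R_*}$ to $U$ is $Q$.

*Proof.* We have $\nabla^2_\theta F=\beta\nabla^2D+O(|b|)$ and $\nabla_\theta F(0;b,R)=O(|b|)$. The implicit function theorem gives the claims about $\vartheta$. The function $F$ is invariant under $(b,w,s)\mapsto(-b,-w,s)$. So $g$ is even in $b$, the $w$-part of $\vartheta$ is odd, and its $s$-part is $O(|b|^2)$.

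Write $\nu=v-1$, and give $\mu$ degree one and $\nu$ degree two. Up to terms of higher degree, Gaussian integration by parts gives

$$h=\phi_1\mu+p\phi_1\Big(\frac{\mu^3}6+\frac{\mu\nu}2\Big),\quad V=V_0\big\langle1+(q-\rho)\mu^2+q\nu\big\rangle,\quad D=\Big\langle\frac{\mu^2}2+\frac{\nu^2}4\Big\rangle.$$

Minimizing the part of $F$ of degree two gives the formulas for $\mu$, $h$ and $A$.

Now let $R=R_*$ and $b\in U$, and write $y=y_b$. Then $R_*^\top b=\lambda y$, so to leading order $\mu=\alpha y$, where $\lambda\phi_1\alpha=V_0$ and $\alpha^2=V_0/\beta$. The part of degree four is

$$\frac{V_0^2}\beta\Big[-\frac p6\langle y^4\rangle+\frac{q-\rho}2|b|^4\Big]+\frac{V_0}2\big\langle\nu\,(q|b|^2-py^2)\big\rangle+\frac\beta4\langle\nu^2\rangle.$$

Minimizing over $\nu$ in the range of $\Pi$ gives (5). ∎

Put $A_*=A(R_*)$. Its eigenvalues are $0$ on $U$ and $V_0(1-\sigma_j^2/\lambda^2)>0$ on $U^\perp$. Since $L_*=\operatorname{tr}(XR_*^\top)-\frac12\|R_*\|^2$, expanding the square in (3) gives the exact identity

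$$L-L_*=\tfrac12\|R-R_*\|^2+\sum_rF(\theta_r;b_r,R_*). \tag{6}$$

We next follow the flow while the initial KL divergence is dissipated. Write $a_r^0,w_r^0$ for the initial weights, and define

$$\theta_r^0(t)=(e^{-\beta Ht}w_r^0,\,0),\qquad \Xi(t)=\Big\|\sum_rb_r(0)\big(\partial h(\theta_r^0)\dot\theta_r^0\big)^\top\Big\|.$$

The $a_r^0$ are centered and independent of the $w_r^0$. Hence $\mathbb E\,\Xi(t)^2\le Ce^{-2ct}$ and $\mathbb E\|R(0)\|^2\le C$. By Markov's inequality and Gaussian tail bounds, the following event has probability at least $1-\delta/2$:

$$\max_r(|a_r^0|+|w_r^0|)\le C\sqrt{\log m},\qquad \sum_r(|a_r^0|^4+|w_r^0|^4)\le Cm,$$

$$\|G(0)-I\|\le Cm^{-1/2},\qquad \|R(0)\|+\int_0^\infty\Xi\le C.$$

We work on this event from now on.

**Lemma 2.** At $t_0=\log^2m$ we have $L\le C$, $\max_r|\theta_r|\le C\log m/\sqrt m$, and

$$\max_r\big|b_r-a_r^0/\sqrt m\big|\le C\log^3m/m. \tag{7}$$

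*Proof.* Put $\eta_r=\theta_r-\theta_r^0$. Let $\tilde L(t,b,\eta)$ be (3) with each $D(\theta_r)$ replaced by $D(\eta_r)$. Because $D(w,s)=\frac12w\cdot Hw+D(0,s)$, we have $\dot\eta=-\nabla_\eta\tilde L$ and $m\dot b=-\nabla_b\tilde L$.

Let $N(t)=1+\tilde L(0)+\int_0^t|\partial_t\tilde L|$, so that $N(0)\le C$. As long as all $|s_r|\le\theta_0$, the energy identity and Cauchy–Schwarz give

$$\|R\|^2+\sum_r|\eta_r|^2\le CN,\qquad\sum_r|b_r-b_r(0)|^2\le tN/m.$$

The explicit time dependence of $\tilde L$ comes from $\theta^0$, so

$$|\partial_t\tilde L|\le\|R\|\,\Big\|\sum_rb_r\big(\partial h(\theta_r)\dot\theta_r^0\big)^\top\Big\|+C\sum_r|b_r|^2|\dot\theta_r^0|.$$

The norm of the first sum differs from $\Xi$ by at most

$$C\sum_r\big(|b_r-b_r(0)|+|b_r(0)||\eta_r|\big)|\dot\theta_r^0|\le Ce^{-ct}(1+\sqrt t)\sqrt N.$$

The second sum is at most $Ce^{-ct}(1+tN)$. Thus $\dot N\le C(\Xi+(1+t)e^{-ct})N$, and $N\le C$.

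For $t\le t_0$ it follows that $|b_r|\le C\log m/\sqrt m$. Strong convexity of $D$ gives $\frac d{dt}|\eta_r|\le-c|\eta_r|+C|b_r|$. So $\eta_r$ obeys the same bound as $b_r$, and $|s_r|$ never reaches $\theta_0$.

Finally, $m|\dot b_r|\le C(|\theta_r|+|b_r|)\le C\sqrt{\log m}$ gives (7). At $t_0$, every $\theta_r^0$ is smaller than any power of $1/m$, so $L=\tilde L+o(1)\le C$. ∎

Since $L$ decreases, $R$ stays in a fixed ball after $t_0$. We apply Lemma 1 with this ball, and decrease $b_0$ when needed. Set

$$M=\max_r|b_r|,\qquad n_r=|b_r|+m^{-1/2},\qquad\omega=\sum_r|b_r|^4+\frac1m.$$

Let $\hat t$ be the first time after $t_0$ at which $M=b_0$. Until then, the encoder stays close to its optimal response.

**Lemma 3.** The bound (7) still holds at $t_1=3t_0$. For $t_1\le t<\hat t$,

$$\sum_rn_r^2\le C,\qquad|\theta_r-\vartheta(b_r,R)|\le Cn_r/m.$$

*Proof.* On $[t_0,\hat t)$, the inequality $\frac d{dt}|\theta_r|\le-c|\theta_r|+C|b_r|$ keeps $|\theta_r|<\theta_0$ if $b_0$ is small. Then $L\le C$ gives $\sum_r(|b_r|^2+|\theta_r|^2)\le C$. Hence $\|\dot b\|\le C/m$ in the Euclidean norm over all latents, which extends (7) to $t_1$.

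The Hessian $\nabla^2_{\theta\theta}L$ is the block diagonal matrix of the $\nabla_\theta^2F(\theta_r;b_r,R)$ plus a Gram matrix, so it is at least $cI$. The mixed Hessian $\nabla^2_{\theta b}L$ has bounded operator norm. Differentiating $\dot\theta=-\nabla_\theta L$ gives

$$\tfrac d{dt}\|\dot\theta\|\le-c\|\dot\theta\|+C/m,\qquad\|\dot\theta(t_0)\|\le C.$$

For $t\ge2t_0$ we therefore have $\|\dot\theta\|\le C/m$, and so $\|\dot R\|\le C/m$.

Put $\Delta_r=|\theta_r-\vartheta(b_r,R)|$. We have $|\dot b_r|\le C(n_r+\Delta_r)/m$ and $\|\partial_R\vartheta\|\le C|b_r|$. Strong convexity then gives $\dot\Delta_r\le-c\Delta_r+C(n_r+\Delta_r)/m$. For a large constant $K$ it follows that

$$\tfrac d{dt}(\Delta_r-Kn_r/m)\le-\tfrac c2(\Delta_r-Kn_r/m).$$

After a further time $t_0$, this gives $\Delta_r\le2Kn_r/m$. ∎

From now on we use the slow time $\tau=(t-t_1)/m$, and a prime denotes $d/d\tau$. For a small constant $c_1>0$, put

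$$\bar\omega(\tau)=\omega(\tau)+\int_0^\tau e^{-c_1(\tau-\tau')}\omega(\tau')\,d\tau'.$$

**Lemma 4.** For $t_1\le t<\hat t$,

$$|L-L_*|+\|G-G_*\|+\|R-R_*\|\le C(e^{-c\tau}+\bar\omega), \tag{8}$$

$$b_r'=-A_*b_r-\nabla Q_{R_*}(b_r)+O\big((e^{-c\tau}+\bar\omega)n_r\big), \tag{9}$$

$$n_r'\le C\big(|b_r|^2+e^{-c\tau}+\bar\omega\big)n_r. \tag{10}$$

*Proof.* Lemmas 1 and 3 give $R=X-\gamma GRP+O(\omega)$. Since $XP=X$, we get $R(I-P)=O(\omega)$, and then $R=(I+\gamma G)^{-1}X+O(\omega)$. Define

$$A_G=V_0I-\gamma(I+\gamma G)^{-1}\Sigma(I+\gamma G)^{-1}.$$

At $\theta=\vartheta$ we have $\nabla_bF=\nabla_bg$. So (4) becomes

$$b_r'=-A_Gb_r-\nabla Q_R(b_r)+O(\omega n_r),\qquad G'=-A_GG-GA_G+O(\omega). \tag{11}$$

Let $\Gamma(\tau)$ solve the second equation without the error term, with $\Gamma(0)=I$. In an eigenbasis of $\Sigma$ it is diagonal, with entries

$$\Gamma_j'=2\Gamma_j\Big(\frac{\gamma\sigma_j^2}{(1+\gamma\Gamma_j)^2}-V_0\Big).$$

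Each $\Gamma_j$ converges monotonically to the entry $g_j$ of $G_*$.

Put $k_j=1+\gamma g_j$, and let $A_j$ be the entries of $A_*$. The linearization at $G_*$ multiplies the $(j,l)$ entry of a symmetric matrix by

$$-(A_j+A_l)-\gamma^2(g_j+g_l)\Big(\frac{\sigma_l^2}{k_jk_l^2}+\frac{\sigma_j^2}{k_j^2k_l}\Big).$$

This is strictly negative by Assumption 4.3. Hence $\|G-G_*\|'\le-c\|G-G_*\|+C\omega$ in a neighborhood of $G_*$, in the Frobenius norm.

By (7), $\|G-I\|\le m^{-1/3}$ at $\tau=0$. Also $\omega\le Cb_0^2+1/m$. For small $b_0$, Gronwall's inequality shows that $G$ follows $\Gamma$ into this neighborhood in bounded time, and it then stays there. This proves (8) for $G$ and $R$. Equation (9) follows from (11), and (10) follows from (9) because $A_*\succeq0$.

For the loss, use (6). We have $|\theta_r-\vartheta(b_r,R_*)|\le Cn_r(1/m+\|R-R_*\|)$, so

$$\sum_rF(\theta_r;b_r,R_*)=\tfrac12\operatorname{tr}(A_*G)+O(\omega+\|R-R_*\|^2).$$

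Since $A_*G_*=0$, this completes the proof of (8). ∎

Put $\tau_0=\frac12\log^2m$. For $\tau\ge\tau_0$, the term $e^{-c\tau}$ can be absorbed into $\bar\omega$.

*Proof of Theorem 1.* At $\tau=0$ we have $\max_rn_r^2\le C\log m/m$ and $\sum_rn_r^4\le C/m$. As long as $n_r\le Kn_r(0)$ for all $r$, we have $\bar\omega\le CK^4/m$. Then (10) gives

$$\log\frac{n_r(\tau)}{n_r(0)}\le C_0+C(K^2\log m+K^4)\frac\tau m,$$

with $C_0$ independent of $K$. With $K=e^{C_0+1}$, the hypothesis persists up to $\tau=cm/\log m$. Now apply (8) and the bound $D(\theta_r)\le Cn_r^2$. ∎

*Proof of Theorem 2.* Write $b=u+b^\perp$ with $u\in U$ and $b^\perp\in U^\perp$. Lemma 1 gives

$$g(b,R_*)\ge c|b^\perp|^2+c|u|^4-C|b^\perp||b|^3-C|b|^6\ge c|b|^4$$

for $|b|\le b_1$, where $b_1<b_0$ is small. We also choose $b_1$ so that $|\vartheta(b,R_*)|\le\theta_0/2$ there.

On the compact set $\mathcal D=\{|b_r|\le b_1,\ |\theta_r|\le\theta_0\text{ for all }r\}$, identity (6) and strong convexity give

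$$L-L_*\ge c\sum_r\Big(|b_r|^4+|\theta_r-\vartheta(b_r,R_*)|^2\Big).$$

On the boundary of $\mathcal D$, the right side is at least a positive constant independent of $m$. At $\tau_0$ the flow lies in $\mathcal D$ and has $L-L_*\le C/m$. It therefore never leaves $\mathcal D$, and the minimum of $L$ over $\mathcal D$ is interior.

It follows that $\hat t=\infty$ and that $\omega\le C/m$ at all later times. So (8) gives the plateau bounds, and $D(\theta_r)\le Cn_r^2\le Cm^{-1/2}$. Finally, $\sum_r|b_r|^4\ge(\operatorname{tr}G)^2/m\ge c/m$ gives the lower bound on $L-L_*$. ∎

To locate the escape, we measure the accumulated interaction between the latents by

$$I(\tau)=\int_{\tau_0}^\tau\omega.$$

Let $u_r$ be the projection of $b_r$ onto $U$. Until $I$ reaches a small constant $\iota$, each $u_r$ nearly follows the flow of Definition 2. The constants in the next lemma do not depend on $\iota$.

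**Lemma 5.** We have $b_r(\tau_0)=m^{-1/2}\big(G_*^{1/2}a_r^0+O(m^{-c})\big)$. If $\iota$ is small, then for $\tau\ge\tau_0$ with $I(\tau)\le\iota$,

$$M^2+\bar\omega\le C\iota,\qquad n_r\le2(|u_r|+m^{-1/2}),$$

$$u_r'=-\nabla Q(u_r)+O\big(\Omega\,(|u_r|+m^{-1/2})\big). \tag{12}$$

Here $\Omega\ge\bar\omega$ does not depend on $r$, and $\int_{\tau_0}^\tau\Omega\le C(I(\tau)+m^{-c})$.

*Proof.* On $[0,\tau_0]$, the proof of Theorem 1 gives $\omega\le C/m$ and $M^2\le C\log m/m$. We claim that $\|G-\Gamma\|\le m^{-c}$ there. Up to a small multiple of $\log m$ this follows from Gronwall's inequality. Afterwards both matrices are within $m^{-c}$ of $G_*$.

Thus (11) reads $b_r'=-A_\Gamma b_r+O(m^{-1/2-c})$. The propagator of this linear equation is $\Gamma(\tau)^{1/2}\Gamma(\tau')^{-1/2}$, which is bounded for $\tau'\le\tau$. Together with (7), this proves the first claim, after decreasing $c$.

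For $\tau\ge\tau_0$ we have $\int_{\tau_0}^\tau\bar\omega\le C(I+1/m)$, and (10) gives $(n_r^2)'\le C\bar\omega$. Hence $M^2\le C\iota$, so $\hat t$ is not reached, and $\bar\omega\le C\iota$.

Let $\xi_r=|b_r-u_r|/n_r\le1$. Then $\xi_r(\tau_0)\le Cm^{-c}$. Since $A_*$ is positive definite on $U^\perp$ and zero on $U$, equation (9) gives

$$\xi_r'\le-c\xi_r+C\xi_r^2+C(M^2+\bar\omega).$$

So $\xi_r$ stays small, which gives the bound on $n_r$. Using $M^4\le\omega$, we also get $(\xi_r^2)'\le-c\xi_r^2+C\bar\omega$. Therefore $\Omega=\bar\omega+\max_r\xi_r^2$ has the stated integral bound.

Projecting (9) onto $U$ gives (12), because the error $M^2\xi_rn_r$ is at most $(M^4+\xi_r^2)n_r$. ∎

Write $J(\tau)=C\int_{\tau_0}^\tau\Omega$, with $C$ large enough to dominate the errors from (12). We take $\iota$ so small that $e^J\le2$. Say that latent $r$ *$\kappa$-ignites* at the first time $\tau\ge\tau_0$ at which $Q(u_r)\le-\kappa|u_r|^4$ and $|u_r|\ge m^{-1/2}$.

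**Lemma 6.** Fix $\kappa>0$, and let $\iota$ be small in terms of $\kappa$. While $I\le\iota$, the following hold.

1. Before $\kappa$-ignition, $\chi_r=|u_r|^2+1/m$ satisfies $\chi_r'\le8\kappa\chi_r^2+J'\chi_r$. Hence
$$\frac1{\chi_r(\tau)}\ge\frac{e^{-J(\tau)}}{\chi_r(\tau_0)}-8\kappa(\tau-\tau_0).$$
2. After $\kappa$-ignition, $Y_r=e^J|u_r|^2$ satisfies $Y_r'\ge2\kappa Y_r^2$. Hence, for times $\tau'<\tau$ after ignition,
$$\tau-\tau'\le\frac1{2\kappa Y_r(\tau')},\qquad\int_{\tau'}^\tau|u_r|^4\le\frac{|u_r(\tau)|^2}\kappa.$$

*Proof.* Part 1 follows from (12) and $u\cdot\nabla Q(u)=4Q(u)$. When $|u_r|<m^{-1/2}$, we use $|Q(u_r)|\le C/m^2\le C\Omega\chi_r$.

For part 2, the error in (12) is $O(\Omega|u_r|)$ as long as $|u_r|^2\ge1/(2m)$. The unperturbed flow decreases $Q(u)/|u|^4$, so this ratio has derivative at most $C\Omega$ and stays below $-\kappa/2$. Then $(|u_r|^2)'\ge4\kappa|u_r|^4-J'|u_r|^2$, which gives $Y_r'\ge2\kappa Y_r^2$. In particular $Y_r$ increases, so $|u_r|^2\ge1/(2m)$ persists. ∎

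*Proof of Theorem 3.* We first take $\varepsilon<1/10$, and replace $\varepsilon$ by $\varepsilon/5$ at the end. Put

$$\ell=\frac{2\log m}m,\qquad\tilde u_r=\frac{u_r}{\sqrt\ell},\qquad\tilde\tau=\ell(\tau-\tau_0),\qquad T_2=(1+\varepsilon/2)T_*.$$

Then $t=\tilde\tau\,m^2/(2\log m)+O(m\log^2m)$. We work on the interval where $\tilde\tau\le T_2$ and $I\le\iota$.

Gaussian tail bounds give two facts with probability tending to one. First, the set $\{a_r^0/\sqrt{2\log m}\}$ is within $o(1)$ of the unit ball in Hausdorff distance. So the initial points $\tilde u_r(\tau_0)$ are within $o(1)$ of $\mathcal E$ in the same sense. Second, the set

$$\mathcal S=\{r:|a_r^0|^2>2(1-\varepsilon)\log m\}$$

has at most $m^{2\varepsilon}$ elements.

*Step 1: no early escape.* By (12), $\tilde u_r$ solves $d\tilde u/d\tilde\tau=-\nabla Q(\tilde u)$ up to an error. The integral of this error, divided by $1+|\tilde u_r|$, is $O(\iota)$.

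Suppose that $T(u)>T'$ on a compact set $\mathcal K$. The unperturbed trajectories from $\mathcal K$ are then uniformly bounded on $[0,T']$. For small $\iota$, Gronwall's inequality gives the same for every $\tilde u_r$ that starts within $o(1)$ of $\mathcal K$. For these latents, (10) gives $n_r\le Cn_r(\tau_0)$.

Take $\mathcal K=\mathcal E$ and $T'=(1-\varepsilon/2)T_*$. Then $\omega\le C/m$, so $I\le C/\log m<\iota$ up to $T'$. With (8), this proves part 1.

Take instead $\mathcal K=\sqrt{1-\varepsilon}\,\mathcal E$ and $T'=T_2<T_*/(1-\varepsilon)$. This shows that the latents outside $\mathcal S$, together with the term $1/m$ in $\omega$, contribute at most $C_1/\log m$ to $I$.

*Step 2: $I$ reaches $\iota$.* Choose $u\in\mathcal E$ with $T(u)<T_2$. Along its unperturbed trajectory, $Q(u)/|u|^4$ is nonincreasing and becomes negative, and the norm diverges. So there are $\kappa_1>0$ and a time before $T(u)$ at which this ratio is at most $-2\kappa_1$ and the squared norm exceeds $2/(\kappa_1(T_2-T(u)))$.

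Some $\tilde u_r$ starts at $u+o(1)$. For small $\iota$, if $I\le\iota$ up to that time, this latent has $\kappa_1$-ignited and has at least half that squared norm. By Lemma 6(2), the condition $I\le\iota$ cannot persist up to $T_2$.

Hence $I(\tau_e)=\iota$ at some time $\tau_e$. By Step 1, its rescaled value lies in $[(1-\varepsilon/2)T_*,T_2]$.

*Step 3: concentration on few latents.* We have $\chi_r(\tau_0)\le C\ell$. Fix $\kappa$ so small that Lemma 6(1) gives $\chi_r\le C\ell$ until $\kappa$-ignition, on the whole interval. This choice does not depend on $\iota$.

Before they ignite, the latents in $\mathcal S$ contribute $O(m^{2\varepsilon}\ell)=o(1/\log m)$ to $I$. After ignition we have $n_r\le C|u_r|$. So Lemma 6(2) gives, for $\tau\le\tau_e$,

$$I(\tau)\le\frac{2C_1}{\log m}+C\sum_{r\in\mathcal S\text{ ignited}}|u_r(\tau)|^2. \tag{13}$$

At $\tau_e$ the last sum is therefore at least $c\iota$.

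We have $\|R_*^\top b_r\|\ge\lambda|u_r|$ and $\|R-R_*\|\le C\iota$. The formula for $\mu$ in Lemma 1, with Lemma 3, then gives $D(\theta_r)\ge c|u_r|^2$ for every ignited latent. Hence the latents in $\mathcal S$ have total KL divergence at least $c$.

*Step 4: decrease of the loss.* Suppose an ignited latent has $|u_r(\tau_e)|^2=y\ge m^{-1/2}$. At ignition $Y_r\le C\ell$, so there is a later time $\tau'$ with $Y_r(\tau')=Y_r(\tau_e)/8$. Then $|u_r(\tau')|\le\sqrt y/2$ and $\tau_e-\tau'\le4/(\kappa y)$. Since $L'\le-|b_r'|^2$,

$$L(\tau_e)\le L(\tau_0)-\frac{|b_r(\tau_e)-b_r(\tau')|^2}{\tau_e-\tau'}\le L_*+\frac Cm-\frac{\kappa y^2}{16}. \tag{14}$$

By Step 3 we may take $y\ge cm^{-2\varepsilon}$, so $L(\tau_e)\le L_*-m^{-5\varepsilon}$. This proves part 2.

*Step 5: the radial case.* Let $Q=-\kappa_0|u|^4$. Then $T(u)=1/(8\kappa_0|u|^2)$, which gives the formula for $T_*$. The inequality for $\chi_r'$ in Lemma 6(1) now holds at all times, with $\kappa_0$ in place of $\kappa$.

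Put $Z_r=|G_*^{1/2}a_r^0|^2$ and $Z_*=\max_rZ_r$, which is of order $\log m$. For fixed $B$, the set $\mathcal S_B=\{r:Z_r>Z_*-B\}$ has size bounded in probability. To see this, note that $\mathbb P(Z_r>z-B)\le C_B\,\mathbb P(Z_r>z)$ for all $z$. This holds for a positive multiple of $\zeta^2$, and it survives the addition of independent variables. Choose $z$ with $\mathbb P(Z_r>z)=K/m$. Then $Z_*>z$ with probability at least $1-e^{-K}$, and the expected number of $Z_r$ above $z-B$ is at most $C_BK$.

Let $\tau_1<\tau_e$ be the time at which $I=3C_1/\log m$, and put $J_1=J(\tau_1)\le C/\log m$. Up to $\tau_1$, the latent attaining $Z_*$ satisfies $Y_r'\ge8\kappa_0e^{-J_1}Y_r^2$. Since it has not blown up,

$$8\kappa_0(\tau_1-\tau_0)\le\frac{e^{J_1}m}{Z_*-1}.$$

For $r\notin\mathcal S_B$ it follows that

$$\frac1{\chi_r(\tau_1)}\ge m\Big(\frac{e^{-J_1}}{Z_*-B+2}-\frac{e^{J_1}}{Z_*-1}\Big)\ge\frac m{\log^2m},$$

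provided $B$ is a large enough constant. Fix such a $B$. We may assume $|\mathcal S_B|\le C$, at a cost of $\delta/4$ in probability.

At $\tau_1$, the latents in $\mathcal S\setminus\mathcal S_B$ contribute $o(1/\log m)$ to the sum in (13). So some ignited latent in $\mathcal S_B$ has $|u_r|^2\ge c/\log m$, and Lemma 6(2) gives $\tau_e-\tau_1\le C\log m$.

Over this short interval, the inequality for $\chi_r'$ keeps $\chi_r\le4\log^2m/m$ for all $r\notin\mathcal S_B$. Applying (13) at $\tau_e$, we find an ignited latent in $\mathcal S_B$ with $|u_r|^2\ge c$. Step 3 and (14) now give part 3. ∎

*Proof of Theorem 4.* At the times considered, $\omega\le C/m$. Lemmas 1 and 3 give

$$\sum_rD(\theta_r)=\frac\gamma{2\beta}\operatorname{tr}(GRPR^\top)+o(1)=\frac{V_0}{2\beta}\operatorname{tr}G_*+o(1).$$

Under the prior, $f(z)=\sum_rb_r\phi(z_r)$ has independent centered summands. Since $M\to0$ and $G\to G_*$, Lindeberg's theorem gives the limit $\mathcal N(0,V_0G_*)$. This proves part 1.

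For part 2, use $d$ latents and set $b_r=0$ and $\theta_r=0$ for the rest. Give latent $j$ the posterior $\mathcal N(\sqrt\beta\,x_{ij},\beta^2)$, which Assumption 4.2 allows. Let $b_j$ be the $j$th coordinate vector divided by $\sqrt\beta\,\phi'(0)$.

Since $\phi(z)=\phi'(0)z+O(z^2)$, the expected squared error is $O(\beta)$. Each of the $d$ latents has KL divergence at most $\log(1/\beta)+C$. This gives the bound on $\inf L$. Finally, $L_*\ge\lambda\sigma_1-\lambda^2/2\ge\lambda\sigma_1/2$. ∎

## 6 Examples

In place of simulations, we evaluate the criterion for three activations and give an instance of the trap.

### 6.1 Kurtosis criteria

For a unit vector $b\in U$, let $k(b)=\langle y_b^4\rangle$. For centered data this is the kurtosis of the whitened projection. We have

$$(q-p)^2\le\|\Pi(q-py_b^2)\|^2\le q^2-2pq+p^2k(b). \tag{15}$$

The upper bound always holds. The lower bound holds when the range of $\Pi$ contains the constants, as it does in [2]. It is an equality when the variance does not depend on the input.

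**Tanh.** There is a universal $k_0$ such that the flow is trapped, for every admissible variance map, if $k(b)>k_0$ for all unit $b\in U$. If the range of $\Pi$ contains the constants and some $k(b)\le3$, the flow escapes.

To prove this, integrate by parts to get $1+p=\mathbb E[\zeta^2\operatorname{sech}^2\zeta]/\mathbb E[\operatorname{sech}^2\zeta]$. The function $\operatorname{sech}^2z$ strictly decreases in $|z|$, while $e^{z^2}\operatorname{sech}^2z$ strictly increases. Comparing with $\mathcal N(0,1)$ and $\mathcal N(0,\frac13)$ gives $\frac13<1+p<1$. Hence $-p/6-p^2/4>0$. By (5) and (15), $Q(b)$ is bounded below by an increasing affine function of $k(b)$, which proves the first claim.

Also $\phi_1=1-V_0=\mathbb E\operatorname{sech}^2\zeta\ge\mathbb Ee^{-\zeta^2}=3^{-1/2}$, so $\rho>\frac12$. If $k(b)\le3$, then

$$\frac{\beta}{V_0^2}Q(b)\le\frac{q-p}2-\frac{(q-p)^2}4-\frac\rho2\le\frac14-\frac\rho2<0.$$

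**Error function.** Let $\phi(z)=\operatorname{erf}(z/\sqrt2)$, with input-independent variance. Then $\phi'$ is a multiple of $e^{-z^2/2}$, and $\mathbb E\phi(\sqrt v\,\zeta)^2=\frac2\pi\arcsin\frac v{1+v}$. These give $V_0=\frac13$, $p=-\frac12$, $\rho=3/\pi$ and $q=\sqrt3/\pi$. For unit $b$,

$$Q(b)=\frac{k(b)-k_c}{108\,\beta},\qquad k_c=\frac{6(3-\sqrt3)}\pi+3\Big(\frac{\sqrt3}\pi+\frac12\Big)^2\approx5.74.$$

The flow is trapped if $\min_bk(b)>k_c$ and escapes if $\min_bk(b)<k_c$. For scalar data, Gaussian kurtosis $3$ leads to escape and Laplace kurtosis $6$ leads to a trap.

**Linear VAE.** For $\phi(z)=z$ we have $p=0$ and $V_0=q=\rho=1$. If the range of $\Pi$ contains the constants, then $Q(b)=-|b|^4/(4\beta)$. By Theorem 3, the loss stays at $L_*+o(1)$ and then falls by a constant at time

$$(1+o(1))\,\frac{\sqrt\beta}{4(\sigma_1-\sqrt\beta)}\cdot\frac{m^2}{\log m}.$$

### 6.2 A large latent space can fail to learn

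Take the variance map of [2] and $\phi=\tanh$. Let $x_i=(o_i,0)$ and $e_i=(o_i,\sqrt{1-o_i^2})$, where $o_i=\pm\frac12$ on a fraction $1/k$ of the samples and $o_i=0$ on the rest.

For small $\beta$, all the assumptions hold, including those of Theorem 4(2), and the kurtosis is $k$. Take $k>k_0$. For each small $\beta$ and all large $m$, with high probability the loss stays above $c\sqrt\beta$ forever, although two latents can achieve $O(\beta\log(1/\beta))$. Here $c$ does not depend on $\beta$. The decoded prior samples have variance of order $\sqrt\beta$, while the variance of the data is fixed.

## 7 Conclusion

We have analyzed the gradient flow of a wide-latent VAE on the ELBO. The linear convergence known for the surrogate objective does not carry over. The flow reaches a soft-thresholded PCA solution, and the sign of one quartic form determines whether it leaves at a time of order $m^2/\log m$ or stays forever.

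The results concern odd activations, fixed encoder features and exact gradients, and we have not tracked the dependence of the constants on $n$ and $d$. We do not decide the borderline case in which $Q\ge0$ has a nontrivial zero, and we do not follow the flow after the escape. When $Q$ is not radial, we prove a loss decrease of $m^{-\varepsilon}$ for every $\varepsilon>0$. Whether the decrease is always bounded below by a constant remains open.
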